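\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\f}{{\mathfrak f}}
\newcommand{\m}{{\mathfrak m}}
\newcommand{\infmax}{\textsc{InfMax}}
\newcommand{\ICM}{\texttt{ICM}}
\newcommand{\LTM}{\texttt{LTM}}

\title{Adaptive Greedy versus Non-Adaptive Greedy:\\ A Short Proof with One Fair Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \emph{greedy adaptivity gap} in influence maximization, the ratio between the expected spreads of the adaptive and the non-adaptive greedy algorithms.
Chen, Peng, Schoenebeck and Tao proved that its infimum is exactly $1-1/e$ in the independent cascade, linear threshold and triggering models, under both full-adoption and myopic feedback.
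Our first result is a short, self-contained proof of this theorem.
The tight example is a geometric sequence of stars in which the first seed tosses a fair coin.
An algorithm that sees the coin goes wrong whichever way it lands, while an algorithm that averages over it does not.
One calculation covers all the models.
The matching lower bound is the expectation of a single union bound.
Our second result is a short proof of their theorem that the gap is unbounded in the triggering model with full-adoption feedback.
It also raises their bound on $n$ vertices from $2^{\Omega(\log\log n/\log\log\log n)}$ to $\Omega(\log n/\log\log n)$.
\end{abstract}

\section{Introduction}
In the \emph{influence maximization problem} (\infmax), an infection spreads at random through a network from $k$ seeds, and the task is to place the seeds so that as many vertices as possible are infected in expectation.
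The standard algorithm is greedy: it repeatedly adds a seed of largest expected marginal gain.
In the \emph{adaptive} version of the problem, the seed-picker observes some of the consequences of each seed before choosing the next one.
The greedy algorithm can then compute its expectations conditionally on these observations.

\citet{CPST22} asked how the two greedy algorithms compare, and called the ratio of their performances the \emph{greedy adaptivity gap}.
Their main theorem says that feedback can hurt, and that the worst possible ratio is $1-1/e$.
The purpose of this paper is to prove that theorem more simply.

\subsection{Our Results}
In Section~\ref{sect:inf}, we prove Theorem~3.1 of \citet{CPST22} in full: for three classes of diffusion models, both kinds of feedback, and any way of breaking ties.
The proof uses no outside result and has two steps.

The first step is a tight example (Section~\ref{sect:tight}), and this is where the main simplification lies.
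We arrange for the good seeds to be a \emph{close second} to the best seed in every state that the adaptive algorithm meets after its first move.
That algorithm therefore never takes them.
However, the identity of the best seed depends on a fair coin, so the close second is the best on average, and the non-adaptive algorithm takes it.
The small deficit that makes a seed a close second needs no tuning, since it is the tail of a truncated geometric series.

The second step is the lower bound (Section~\ref{sect:lower}).
Here we apply a union bound in each realization before taking any expectation.
As a result, we never need to describe the diffusion model conditioned on the feedback.

In Section~\ref{sect:sup}, we also give a short proof of the second result of \citet{CPST22}, that the gap is unbounded for triggering models with full-adoption feedback, and obtain a better rate of growth.
Appendix~\ref{app:GTM} carries the results over to the submodular general threshold model.

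\subsection{Related Work}
\citet{KKT03} introduced the triggering model and observed that, once the randomness is fixed, the number of infected vertices is a coverage function of the seed set.
The two feedback models are due to \citet{GK11}.
Our lower bound argument combines the coverage observation with the classical recurrence of \citet{NWF78}, and we claim no new idea for it.
For the independent cascade model with myopic feedback, that bound was already proved by \citet{PC19}.

The closest work is \citet{CPST22}, which contains the only earlier proof of the main theorem that we know of.
From their examples we keep the use of a first seed with one random out-edge, and the two ways, one for each diffusion model, of giving a seed a $1/k$ share of a group of vertices.
Misleading a greedy algorithm with geometrically decreasing sets is a standard device for maximum coverage \citep[see][]{HP98}, and stars of such sizes also appear in \citet{STY20}.
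What we add is the close-second mechanism, with its fair coin and truncated series.
Table~\ref{tab:compare} lists what it removes.

In Section~\ref{sect:sup}, the vertices that act on many copies of a graph at once are taken from \citet{CPST22}.
We apply them to paths that break into random segments, rather than to trees.
\citet{CP19} used such a path to show that the adaptivity gap of the independent cascade model with full-adoption feedback is at least $e/(e-1)$.
For that model, \citet{AH26} recently proved a lower bound of about $2.618$ and an upper bound of $O(\log n/\log\log n)$.

\begin{table}[t]
\centering
\small
\begin{tabular}{|l||p{5.6cm}|p{4.7cm}|}
\hline
 & \citet{CPST22} & this paper\\
\hline\hline
sizes in the example & geometric, with correction terms tuned separately for each model & geometric, the same for both models\\
\hline
extra gadgets & a shared target vertex and $k$ groups of a second kind & none\\
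\hline
adaptive greedy & good with probability $1/k$ and bad otherwise; both runs are analyzed & always bad; one invariant\\
\hline
limits taken & two (budget and vertex weight) & one (budget)\\
\hline
lower bound & a residual triggering model, a coupling, and the submodularity theorem & one union bound\\
\hline
\end{tabular}
\caption{The ingredients of the two proofs of Theorem~\ref{thm:inf}.}
\label{tab:compare}
\end{table}

\section{Preliminaries}
Throughout, $G=(V,E)$ is a finite simple directed graph, and $\Gamma(v)$ is the set of in-neighbors of $v$.
Vertices are unweighted.

\subsection{Triggering Model}
\begin{definition}[\citealp{KKT03}]
In a \emph{triggering model} on $G$, every vertex $v$ independently draws a \emph{triggering set} $T_v\subseteq\Gamma(v)$ from a given distribution.
An edge $(u,v)$ is \emph{live} if $u\in T_v$, and \emph{blocked} otherwise.
The \emph{realization} $\phi$ records the status of every edge.
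A seed set $S$ infects the set $I^\phi(S)$ of vertices reachable from $S$ along live edges, including $S$ itself.
\end{definition}

We write $I^\phi(v)$ for $I^\phi(\{v\})$, so that $I^\phi(S)=\bigcup_{v\in S}I^\phi(v)$, and we let $\sigma(S)=\E|I^\phi(S)|$.

\begin{definition}
Let each edge have a weight $w(u,v)\in(0,1]$.
In the \emph{independent cascade model} \ICM, each edge $(u,v)$ is live with probability $w(u,v)$, independently of the others.
In the \emph{linear threshold model} \LTM, the weights entering each vertex must sum to at most $1$; then $T_v=\{u\}$ with probability $w(u,v)$, and $T_v=\emptyset$ with the remaining probability.
\end{definition}

\subsection{\infmax{} and Adaptive \infmax}
\infmax{} asks for a set $S$ of at most $k$ vertices maximizing $\sigma(S)$.
In adaptive \infmax, a \emph{policy} $\pi$ chooses the seeds one at a time and receives feedback on the hidden realization.

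\begin{definition}
When the current seed set is $S$, \emph{full-adoption feedback} reveals the status of all out-edges of the vertices in $I^\phi(S)$, and \emph{myopic feedback} reveals the status of all out-edges of the vertices in $S$.
\end{definition}

Let $S_t$ be the set of the first $t$ seeds, and let the \emph{history} $H_t$ consist of these seeds and their feedback.
Conditioning on $H_t$ is the same as conditioning on the edge statuses revealed so far, because all realizations with those statuses lead the policy through the same $t$ iterations.
We denote $\E|I^\phi(S_k)|$ by $\sigma^\f(\pi,k)$ under full-adoption feedback and by $\sigma^\m(\pi,k)$ under myopic feedback.

\subsection{Adaptivity Gap and Greedy Adaptivity Gap}
The \emph{non-adaptive greedy algorithm} starts from $S=\emptyset$ and, $k$ times, adds a vertex $v$ maximizing $\E|I^\phi(v)\setminus I^\phi(S)|$.
Its output is $S^g(k)$.
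The \emph{greedy adaptive policy} $\pi^g$ takes as its $(t+1)$-th seed a vertex $v$ maximizing
\[
\E\bigl[\,|I^\phi(v)\setminus I^\phi(S_t)|\bigm| H_t\,\bigr].
\]
In both cases we call the maximized quantity the \emph{gain} of $v$.
Ties are broken by any fixed rule.

\begin{definition}
The \emph{greedy adaptivity gap} of an instance is $\sigma^\f(\pi^g,k)/\sigma(S^g(k))$.
The \emph{adaptivity gap} of a class of instances is the supremum over the class of $\max_\pi\sigma^\f(\pi,k)/\max_{|S|\le k}\sigma(S)$.
For myopic feedback, replace $\sigma^\f$ by $\sigma^\m$.
\end{definition}

\section{Infimum of Greedy Adaptivity Gap}
\label{sect:inf}
This section proves the main theorem.
Each infimum below ranges over all budgets $k$ and all instances of the indicated model.

\begin{theorem}[\citealp{CPST22}]\label{thm:inf}
We have
\[
\inf_{\ICM}\frac{\sigma^\f(\pi^g,k)}{\sigma(S^g(k))}
=\inf_{\LTM}\frac{\sigma^\f(\pi^g,k)}{\sigma(S^g(k))}
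=\inf_{\mathrm{triggering}}\frac{\sigma^\f(\pi^g,k)}{\sigma(S^g(k))}
=1-\frac1e,
\]
and likewise with $\sigma^\m$ in place of $\sigma^\f$.
\end{theorem}

Section~\ref{sect:tight} bounds these infima from above, and Section~\ref{sect:lower} bounds them from below.

\subsection{Tight Examples}
\label{sect:tight}
We begin with the idea.
The first seed tosses a fair coin, after which the serious candidates for the second seed have the following gains.
Here $n_1$ is a little larger than $n_2$, and $0<d<(n_1-n_2)/2$.
\[
\begin{array}{l|ccc}
 & v_1 & v_2 & u_i\\ \hline
\text{coin seen to be blocked} & \boxed{n_1} & n_2 & n_1-d\\[3pt]
\text{coin seen to be live} & 0 & \boxed{n_2} & n_2-d\\[3pt]
\text{coin not seen} & n_1/2 & n_2 & \boxed{(n_1+n_2)/2-d}
\end{array}
\]
The adaptive policy thus starts on the vertices $v_j$, whose gains decay geometrically.
The non-adaptive algorithm starts on the vertices $u_i$, whose gains stay constant.

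\begin{lemma}\label{lem:tight}
Let $k\ge3$ and $q=1-1/k$.
There are an \ICM{} instance and an \LTM{} instance, on each of which
\[
\frac{\sigma^\f(\pi^g,k)}{\sigma(S^g(k))}=\frac{\sigma^\m(\pi^g,k)}{\sigma(S^g(k))}\le\frac{1-q^{k+1}}{q^2}.
\]
\end{lemma}

\begin{proof}
Fix an integer $m\ge k$ with $q^m\le1/(2k)$.
Put $n_j=k^{m+1}q^j$ and $d=n_{m+1}-1$.
Then $n_0,\ldots,n_m$ are integer multiples of $k$, and $n_j/k=n_j-n_{j+1}$.
Since $n_{m+1}=(k-1)^{m+1}=q^mn_1$,
\begin{equation}\label{eq:d}
0<d<\frac{n_1}{2k}=\frac{n_1-n_2}2.
\end{equation}

\emph{The graph.}
Take disjoint stars $R_0,\ldots,R_m$.
The star $R_j$ has $n_j$ vertices, and its center $v_j$ has an edge of weight $1$ to each of its leaves.
Add an edge $(v_0,v_1)$ of weight $1/2$, called the \emph{coin}.
Finally, add vertices $u_1,\ldots,u_{k-1}$, and give each of them a $1/k$ share of each star $R_j$ with $j\ge1$:
\begin{itemize}
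\item for \ICM, $u_i$ has edges of weight $1$ to $n_j/k$ leaves of $R_j$, these sets of leaves being disjoint for different $i$;
\item for \LTM, $u_i$ has an edge to $v_j$, of weight $1/k$ if $j\ge2$ and of weight $1/(2k)$ if $j=1$.
\end{itemize}
As there are only $k-1$ vertices $u_i$, there are enough leaves in the first case, and the weights entering each vertex sum to at most $1$ in the second.
Under \LTM, the edge $(u_i,v_1)$ is live with probability $1/k$ given that the coin is blocked.

In both models the sets $I^\phi(u_i)$ are pairwise disjoint.
Given either outcome of the coin, $u_i$ reaches $n_j/k$ vertices of $R_j$ in expectation for each $j\ge1$, except that under \LTM{} it reaches none of $R_1$ when the coin is live.
For $1\le j\le m$, the vertex $u_i$ and its shares of $R_j,\ldots,R_m$ add up to
\begin{equation}\label{eq:share}
1+\frac{n_j}k+\cdots+\frac{n_m}k=1+n_j-n_{m+1}=n_j-d.
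\end{equation}
From here on, the two models need not be distinguished.
Both algorithms choose $v_0$ first, since its gain is at least $n_0$ and every other gain is at most $n_1$.

\emph{The greedy adaptive policy.}
Either kind of feedback on $v_0$ reveals the coin.
As long as only centers are seeded, the feedback carries no further information, because all other out-edges of star vertices have weight $1$ and lead to leaves.
Suppose the infected set is $R_0\cup\cdots\cup R_{j-1}$, where $1\le j\le m$.
This holds after the first seed, with $j=1$ if the coin is blocked and $j=2$ if it is live.
Then $v_j$ gains $n_j$, every other star vertex gains less, and each $u_i$ gains $n_j-d<n_j$ by~\eqref{eq:share}.
So the policy seeds $v_j$, and the same situation recurs with $j+1$.
After $k$ seeds, the number of infected vertices is therefore at most
\[
n_0+\cdots+n_k=kn_0(1-q^{k+1}).
\]

\emph{The non-adaptive greedy algorithm.}
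Suppose the seeds so far are $v_0$ and some, possibly none, of the $u_i$.
By disjointness, the gain of an unused $u_i$ is $\E|I^\phi(u_i)\setminus I^\phi(v_0)|$.
Averaging over the coin and using \eqref{eq:share} and~\eqref{eq:d}, this is
\[
\tfrac12(n_1-d)+\tfrac12(n_2-d)>n_2.
\]
The gain of $v_1$ is at most $n_1/2\le n_2$, and that of any other star vertex is also at most $n_2$.
Hence $S^g(k)=\{v_0,u_1,\ldots,u_{k-1}\}$.
Each of these seeds gained more than $n_2$, so $\sigma(S^g(k))\ge kn_2=kn_0q^2$.
Dividing the two bounds proves the lemma.
\end{proof}

\subsection{Lower Bound}
\label{sect:lower}
The next theorem compares the greedy adaptive policy with an arbitrary fixed seed set, and in particular with the non-adaptive optimum.

\begin{theorem}[\citealp{CPST22}]\label{thm:lower}
In any triggering model, for any set $S^*$ of at most $k$ vertices, both $\sigma^\f(\pi^g,k)$ and $\sigma^\m(\pi^g,k)$ are at least $(1-1/e)\,\sigma(S^*)$.
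\end{theorem}

\begin{proof}
Run $\pi^g$ with either kind of feedback, and let $a_t=\E|I^\phi(S_t)|$.
In every realization,
\[
|I^\phi(S^*)|\le|I^\phi(S_t)|+\sum_{v\in S^*}|I^\phi(v)\setminus I^\phi(S_t)|.
\]
Given $H_t$, the expectation of each summand is the gain of $v$, which is at most the gain of the seed that $\pi^g$ chooses next.
The latter gain has mean $a_{t+1}-a_t$.
Taking expectations, we get
\begin{equation}\label{eq:rec}
\sigma(S^*)\le a_t+k(a_{t+1}-a_t).
\end{equation}
Equivalently, $\sigma(S^*)-a_{t+1}\le(1-1/k)(\sigma(S^*)-a_t)$.
As $a_0=0$, it follows that $\sigma(S^*)-a_k\le(1-1/k)^k\sigma(S^*)\le\sigma(S^*)/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
\ICM{} and \LTM{} are triggering models.
Theorem~\ref{thm:lower} with $S^*=S^g(k)$ shows that all the infima are at least $1-1/e$.
Lemma~\ref{lem:tight} shows that they are all at most $1-1/e$, because $(1-q^{k+1})/q^2\to1-1/e$ as $k\to\infty$.
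\end{proof}

\section{Supremum of Greedy Adaptivity Gap}
\label{sect:sup}
We now turn to how much feedback can help.
The following statement implies Theorems~4.1 and~4.2 of \citet{CPST22}.

\begin{theorem}\label{thm:sup}
For every $k\ge2$ there is a triggering model on $n=k^{2k}+k^3$ vertices with
\[
\frac{\sigma^\f(\pi^g,k)}{\max_{|S|\le k}\sigma(S)}\ge\frac k8=\Omega\!\left(\frac{\log n}{\log\log n}\right).
\]
In particular, for triggering models with full-adoption feedback, the greedy adaptivity gap is unbounded and the adaptivity gap is infinite.
\end{theorem}

The idea is to use paths that can be entered from outside only where they are broken.
A fixed seed rarely hits a break, whereas the feedback shows exactly where the next break is.

\begin{proof}
Take $k$ disjoint directed paths $x_{i,1}\to\cdots\to x_{i,k^2}$, for $i=1,\ldots,k$.
For each $z\in\{1,\ldots,k^2\}^k$, add a \emph{selector} vertex with edges to $x_{1,z_1},\ldots,x_{k,z_k}$.
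Declare the first vertex of each path \emph{open}, and let every other path vertex be open independently with probability $p=1/(2k)$.
The triggering set of an open vertex consists of all selectors pointing to it.
The triggering set of any other path vertex consists of its predecessor on the path.

Each path splits into \emph{segments}, one starting at each open vertex.
A seed on a path infects the rest of its segment.
A selector infects itself and the segments whose first vertices it points to.
The number of vertices reached from $x_{i,j}$ depends only on the later vertices of the path, and its expectation is
\[
g_j=\sum_{r=0}^{k^2-j}(1-p)^r\le2k,
\]
which decreases with $j$.

\emph{Fixed seed sets.}
The first segments of the $k$ paths have expected total size at most $2k^2$.
Outside them, a seed on a path infects at most $2k$ vertices in expectation, and a selector at most $1+k\cdot p\cdot2k\le2k$.
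Hence $\sigma(S)\le4k^2$ whenever $|S|\le k$.

\emph{The greedy adaptive policy.}
We claim that, after $t$ seeds, the infected part of each path consists of its first $t$ segments (or all of them, if there are fewer), and that nothing has been revealed about the vertices beyond its first uninfected vertex.
This is true for $t=0$.
Assume it for $t$, and assume that some path is not yet fully infected, as otherwise there is nothing to prove.
On each unfinished path $i$, the first uninfected vertex $x_{i,j_i}$ is open.
A selector pointing to all these vertices is thus unused, and it gains $1+\sum_ig_{j_i}$, summed over the unfinished paths.
Every other vertex gains less.
Indeed, a seed on an unfinished path $i$ gains at most $g_{j_i}$, and a selector pointing to $x_{i,j}$ gains $0$ on that path if $j<j_i$, and $pg_j<g_{j_i}$ if $j>j_i$.
So the next seed infects one more segment of each unfinished path.
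Its feedback stops at the open vertices that follow these segments, which proves the claim.

After $k$ seeds, a path is therefore fully infected unless it has at least $k$ open vertices besides its first one.
The expected number of these is less than $pk^2=k/2$, so by Markov's inequality the path is fully infected with probability at least $1/2$.
Thus $\sigma^\f(\pi^g,k)\ge k^3/2$, and the ratio is at least $k/8$.
Finally, $\log n=\Theta(k\log k)$.
\end{proof}

\begin{remark}
With one path in place of $k$, there is one selector for each path vertex, and the construction is an \LTM{} instance on $n=2k^2$ vertices.
Suppose only selectors may be seeded.
The same argument gives $\sigma(S)\le2k+k(1+2kp)=4k$ and $\sigma^\f(\pi^g,k)\ge k^2/2$.
So both gaps are $\Omega(\sqrt n)$ for \LTM{} with prescribed seed candidates.
The bound of \citet[Lemma~4.5]{CPST22} for this setting is $2^{\Omega(\log n/\log\log n)}$.
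\end{remark}

\section{Conclusion and Open Problems}
One fair coin is enough for feedback to cost the greedy algorithm the full factor $1-1/e$: a seed that is second best in each outcome can be the best on average.
A union bound shows that the loss is never greater.

Our example for the supremum uses triggering sets that belong to neither \ICM{} nor \LTM, so it does not decide whether the gap is bounded in those two models when every vertex may be seeded.
It would also be interesting to know whether the $O(\log n/\log\log n)$ upper bound of \citet{AH26} for \ICM{} extends to all triggering models.
If so, Theorem~\ref{thm:sup} has the optimal order of growth.

\appendix
\section{On General Threshold Model}
\label{app:GTM}
\citet{CPST22} also extend their theorems beyond triggering models.
We include this extension for completeness, following their idea of rescaling the thresholds.
Nothing above depends on it.

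In a \emph{submodular general threshold model}, each vertex $v$ has a monotone submodular function $f_v:2^{\Gamma(v)}\to[0,1]$ with $f_v(\emptyset)=0$, and an independent threshold $\theta_v$, uniform on $(0,1]$.
We abbreviate $f_v(Y\cap\Gamma(v))$ to $f_v(Y)$.
The infected set $I^\theta(S)$ is the smallest set $Y\supseteq S$ that contains every $v$ with $f_v(Y)\ge\theta_v$.
\citet{MR10} proved that $\sigma(S)=\E|I^\theta(S)|$ is monotone and submodular in every such model.

Let $D=I^\theta(S)$ for full-adoption feedback, and $D=S$ for myopic feedback.
The feedback on $S$ reveals the set $T=D\cup\{v:f_v(D)\ge\theta_v\}$ of vertices known to be infected.
Gains are defined as before.

\begin{theorem}
Theorems~\ref{thm:inf}, \ref{thm:lower} and~\ref{thm:sup} remain true with submodular general threshold models in place of triggering models.
\end{theorem}

\begin{proof}
A triggering model has the same distribution of infected sets as the submodular general threshold model with $f_v(Y)=\Pr(T_v\cap Y\ne\emptyset)$ \citep{KKT03}.
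In our two constructions, the feedback just defined still tells the policy the outcome of the coin and the ends of the infected segments, respectively, and it gives the same gains.
So it suffices to prove~\eqref{eq:rec}.

Condition on $H_t$, and let $D$ and $T$ correspond to $S_t$.
These sets only grow during the run, so the only constraints that the history places on thresholds outside $T$ are $\theta_v>f_v(D)$.
For $v\notin T$, put
\[
\theta'_v=\frac{\theta_v-f_v(D)}{1-f_v(D)},\qquad
f'_v(Y)=\frac{f_v(D\cup Y)-f_v(D)}{1-f_v(D)},
\]
and for $v\in T$ put $f'_v=0$.
The $\theta'_v$ are conditionally independent and uniform on $(0,1]$.
The $f'_v$ define a submodular general threshold model, whose expected spread we call $\sigma'$.

Since $S_t\subseteq T\subseteq I^\theta(S_t)$, we have $I^\theta(S_t\cup X)=I^\theta(T\cup X)$ for every $X\subseteq V$.
Also, for $Y\supseteq T$ and $v\notin T$, the conditions $f_v(Y)\ge\theta_v$ and $f'_v(Y)\ge\theta'_v$ are equivalent.
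Hence
\[
h(X):=\E\bigl[\,|I^\theta(S_t\cup X)|\bigm|H_t\,\bigr]=\sigma'(T\cup X),
\]
and $h$ is submodular by the theorem of Mossel and Roch.
Therefore
\[
\E\bigl[\,|I^\theta(S^*)|\bigm|H_t\,\bigr]\le h(S^*)\le h(\emptyset)+\sum_{v\in S^*}\bigl(h(\{v\})-h(\emptyset)\bigr).
\]
Each summand is at most the gain of the next greedy seed, and averaging over $H_t$ gives~\eqref{eq:rec}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chen and Peng(2019)]{CP19}
Chen, W., \& Peng, B. (2019).
On adaptivity gaps of influence maximization under the independent cascade model with full adoption feedback.
In \emph{ISAAC 2019}. arXiv:1907.01707.

\bibitem[Chen et~al.(2022)]{CPST22}
Chen, W., Peng, B., Schoenebeck, G., \& Tao, B. (2022).
Adaptive greedy versus non-adaptive greedy for influence maximization.
\emph{Journal of Artificial Intelligence Research}, 74, 303--351. arXiv:1911.08164.

\bibitem[de~Azevedo and Hennebelle(2026)]{AH26}
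de Azevedo, G., \& Hennebelle, U. (2026).
Adaptivity gaps for influence maximization: Percolation and depletion.
arXiv:2611.39973.

\bibitem[Golovin and Krause(2011)]{GK11}
Golovin, D., \& Krause, A. (2011).
Adaptive submodularity: Theory and applications in active learning and stochastic optimization.
\emph{Journal of Artificial Intelligence Research}, 42, 427--486. Extended version: arXiv:1003.3967.

\bibitem[Hochbaum and Pathria(1998)]{HP98}
Hochbaum, D.~S., \& Pathria, A. (1998).
Analysis of the greedy approach in problems of maximum $k$-coverage.
\emph{Naval Research Logistics}, 45(6), 615--627.

\bibitem[Kempe et~al.(2003)]{KKT03}
Kempe, D., Kleinberg, J., \& Tardos, \'E. (2003).
Maximizing the spread of influence through a social network.
In \emph{KDD 2003}, 137--146. Full version: \emph{Theory of Computing}, 11 (2015), 105--147.

\bibitem[Mossel and Roch(2010)]{MR10}
Mossel, E., \& Roch, S. (2010).
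Submodularity of influence in social networks: From local to global.
\emph{SIAM Journal on Computing}, 39(6), 2176--2188.

\bibitem[Nemhauser et~al.(1978)]{NWF78}
Nemhauser, G.~L., Wolsey, L.~A., \& Fisher, M.~L. (1978).
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14, 265--294.

\bibitem[Peng and Chen(2019)]{PC19}
Peng, B., \& Chen, W. (2019).
Adaptive influence maximization with myopic feedback.
In \emph{NeurIPS 2019}. arXiv:1905.11663.

\bibitem[Schoenebeck et~al.(2020)]{STY20}
Schoenebeck, G., Tao, B., \& Yu, F.-Y. (2020).
Limitations of greed: Influence maximization in undirected networks re-visited.
In \emph{AAMAS 2020}. arXiv:2002.11679.

\end{thebibliography}

\end{document}
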